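# An approximate divisibility law for periodic agent-state based policies in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP), a policy that acts on a finite agent state can often be improved by varying it periodically in time. The best value at period $L$ is not monotone in $L$, although it cannot decrease when $L$ is replaced by a multiple. We ask how much of this divisibility is needed, and show that only a bounded part of it is. There is an integer $d$, depending only on the size of the model, such that whenever $\gcd(L,d)$ divides $M$, period $M$ loses at most $O\big(\frac LM\min\{L,\operatorname{polylog}\frac1{1-\gamma}\}\big)$ in normalized value against period $L$. The bound is uniform in the transition probabilities, the rewards and the discount factor $\gamma$, and a polylogarithmic factor is necessary. For average reward, we characterize the possible dependence on the period up to uniform approximation. The largest prime that can matter asymptotically in an $n$-state model is $\big((1+o(1))\,n/(e\ln n)\big)^n$. Exact optimality obeys no such law: for example, there is a discounted POMDP whose optimal periods are the composite numbers.

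## 1 Introduction

Most reinforcement learning (RL) algorithms for POMDPs act on an *agent state*, a recursively updated summary of the history such as a window of recent observations. The agent state is usually not Markov, so a time-varying policy can beat every stationary one. Sinha, Geist and Mahajan [SGM24] exploit this in periodic agent-state based Q-learning (PASQL), which learns a policy with a prescribed period $L$.

**Comparing periods.** Let $\bar J_L\in[0,1]$ be the best normalized value of a deterministic agent-state based policy of period $L$. It is observed in [SGM24] that $\bar J_L$ need not increase with $L$, and that

$$L\mid M\ \Longrightarrow\ \bar J_L\le \bar J_M. \tag{1}$$

This leads the authors to the periods $1!,2!,3!,\dots$. If one relies on (1), the shortest period that is as good as every $L\le L_0$ is $\operatorname{lcm}(1,\dots,L_0)=e^{(1+o(1))L_0}$. Truncation gives a second comparison, $\bar J_L-\bar J_M\le\gamma^M$, but it says little until $M$ reaches the horizon $1/(1-\gamma)$.

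**The question.** Some arithmetic is unavoidable.

**Example 1.** A hidden state moves around a cycle of length three from a known position. The agent observes nothing and earns $1$ for naming the current state. Its best average reward is $1$ if $3\mid L$ and $1/3$ otherwise.

Here only the prime $3$ matters. In general, however, a finite POMDP has infinitely many reachable beliefs, and the policy itself may set a rhythm that the environment punishes it for breaking. So we ask: ***can new arithmetic obstructions keep appearing as the period grows?***

**The main idea.** We show that they cannot. To turn a policy of period $L$ into one of period $M$, we repeat it and change the length of a few copies. This is delicate, because one careless change may send the system into a trap. We choose changes that multiply every transition probability, however small, by at most a constant. We then prove that sparse changes of this kind have a small effect, even if the system never mixes.

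We obtain the following results.

1. An approximate form of (1) holds when only $\gcd(L,d)$ divides $M$, where $d$ depends only on the size of the model (Theorem 1). One period of length $O(L_0^2/\varepsilon)$ is therefore $\varepsilon$-competitive with all periods up to $L_0$, in all models of that size and at all discount factors.
2. The ratio $M/L$ needed for a small loss is polylogarithmic in the horizon (Theorems 1 and 2).
3. For average reward, we determine which sequences $(\bar J_L)$ occur, up to uniform approximation, and how large the relevant primes can be (Theorem 3).
4. We characterize the sets of exactly optimal periods, up to raising the period to a fixed power (Theorem 4).

## 2 Dependence of the optimal value on the period

### 2.1 Model

We use the model of [SGM24]. It has finite sets of states $\mathsf S$, actions $\mathsf A$, observations $\mathsf Y$ and agent states $\mathsf Z$, a kernel $P(s',y'|s,a)$, rewards $r(s,a)\in[0,1]$, and an update $z'=\phi(z,y',a)$. Let $\mathsf X$ be the set of *joint states* $x=(s,z)$ reachable from the initial distribution $\xi$. They evolve according to

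$$p(x'|x,a)=\sum_{y'}P(s',y'|s,a)\,\mathbb 1\{z'=\phi(z,y',a)\}.$$

A model is *blind* if $|\mathsf Y|=|\mathsf Z|=1$.

A *decision rule* is a map $u\colon\mathsf Z\to\mathsf A$. It defines the stochastic matrix $P_u(x,x')=p(x'|x,u(z))$. For a word $w=u_1\cdots u_L$ of decision rules, put $|w|=L$ and $P_w=P_{u_1}\cdots P_{u_L}$. The deterministic policies of period $L$ are the sequences $w^\infty=www\cdots$ with $|w|=L$. With $R_t$ the reward at time $t$, define for $\gamma\in(0,1)$

$$\bar J(w)=(1-\gamma)\,\mathbb E^{w^\infty}\Big[\sum_{t\ge1}\gamma^{t-1}R_t\Big],\qquad \bar J_L=\max_{|w|=L}\bar J(w).$$

Thus $\bar J_L=(1-\gamma)J_L^\star$ in the notation of [SGM24]. For $\gamma=1$, $\bar J(w)$ is the long-run average reward, which equals the limit as $\gamma\uparrow1$. We call $(\bar J_L)_{L\ge1}$ the *profile* of the model.

### 2.2 Establishing the approximate divisibility law

**Theorem 1.** *For all $n,m$ there are a positive integer $d$ and a constant $C$ with the following property. Consider any model with at most $n$ joint states and $m$ actions, and any $\gamma\in(0,1]$. If $\gcd(L,d)$ divides $M$, then*

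$$\bar J_L-\bar J_M\le C\,\frac LM\,\min\{L,\Lambda_\gamma\},\qquad \Lambda_\gamma=\Big(1+\log_2\frac1{1-\gamma}\Big)^{n^2},\quad\Lambda_1=\infty. \tag{2}$$

*In two cases, (2) also holds with explicit constants that depend on a number $p_0>0$:*

*(a) If every nonzero $p(x'|x,a)$ is at least $p_0$, take $d=\operatorname{lcm}(1,\dots,2^{n^2})$ and $C=384\,n^32^np_0^{-2^{n^2}}$.*

*(b) If $p(x|x,a)\ge p_0$ for all $x,a$, take $d=1$ and $C=384\,n^32^n/p_0$.*

The proof is in App. A. We note three points.

- The main statement assumes no irreducibility, no mixing, and no lower bound on the nonzero transition probabilities.
- If $d\mid M$ and $M\ge CL_0\min\{L_0,\Lambda_\gamma\}/\varepsilon$, then $\bar J_M\ge\max_{L\le L_0}\bar J_L-\varepsilon$. The factorial schedule can therefore be replaced by $d,2d,4d,\dots$.
- Case (b) covers the models $\mathcal M(p)$, $p>0$, in the experiments of [SGM24]. No divisibility condition is needed there.

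One might expect the loss to be $O(L/M)$, since less than one copy of the policy fails to fit into the longer period. This is false.

**Theorem 2.** *There is an integer $n_0$ such that the following holds for every $\varepsilon\in(0,1)$ and every positive integer $d$. There are blind models with at most $n_0$ states and four actions, discount factors $\gamma$ arbitrarily close to $1$, and periods $L,M$ with $d\mid M$, such that*

$$\frac ML\ge\frac{\varepsilon^2}{100}\Big(\ln\frac1{1-\gamma}\Big)^{1/4},\qquad \bar J_L\ge1-\varepsilon,\qquad \bar J_M\le\varepsilon .$$

The proof is in App. B. It follows that the factor $\Lambda_\gamma$ in (2) is optimal up to the exponent of the logarithm.

### 2.3 Characterizing average-reward profiles

Call a sequence in $[0,1]$ *admissible* if it satisfies (1) and is eventually periodic. Let $\operatorname{Bell}(n)$ be the number of partitions of an $n$-element set, and put

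$$d_n=\operatorname{lcm}(1,\dots,n)\cdot\operatorname{lcm}(1,\dots,\operatorname{Bell}(n+1)).$$

**Theorem 3.** *Let $\gamma=1$.*

*(i) For every model with at most $n$ joint states, there is a sequence $F_L\ge\bar J_L$ that depends only on $\gcd(L,d_n)$ and satisfies $F_L-\bar J_L\to0$. We call the least period of $F$ the* modulus *of the model.*

*(ii) Every admissible sequence is the profile of a blind model. Every profile is a uniform limit of admissible sequences.*

*(iii) The largest prime that divides the modulus of some model with at most $n$ joint states is $\big((1+o(1))\,n/(e\ln n)\big)^n$.*

The proof is in App. C. The modulus is well defined because two periodic sequences whose difference tends to zero are equal. The number of actions is unrestricted in this theorem.

### 2.4 Characterizing the exactly optimal periods

Let $\mathsf O=\{L:\bar J_L=\sup_M\bar J_M\}$. Integers are written in binary, so the class NE consists of the sets accepted nondeterministically in time polynomial in $L$.

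**Theorem 4.** *Fix a rational $\gamma\in(0,1)$, and let $\mathsf B$ be a nonempty set of positive integers.*

*(i) If $\mathsf B$ is closed under taking multiples and belongs to NP, then $\mathsf B=\mathsf O$ for some blind model with rational data.*

*(ii) We have $\mathsf B=\{L:L^k\in\mathsf O\}$ for some $k\ge1$ and some model with rational data if and only if $\mathsf B$ is closed under taking multiples and belongs to NE.*

The proof is in App. D.

## 3 Illustrative examples

The modulus in Example 1 comes from a cycle of states. A cycle of partitions produces much larger primes.

**Example 2.** Take $kb$ states, with $k,b\ge2$. There are $E=(kb)!/(k!\,b!^k)$ partitions of them into $k$ cells of size $b$. Fix $2\le q\le E$ and choose $q$ distinct such partitions, given by the level sets of maps $f_i\colon\mathsf S\to\{1,\dots,k\}$, $i\in\mathbb Z_q$.

The model is blind, with $\mathsf A=\mathbb Z_q$ and $\xi$ proportional to $f_0$. In state $x$, action $i$ earns $f_i(x)/k$ and moves to a uniformly chosen $y$ with $f_{i+1}(y)=f_i(x)$.

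Rescale distributions so that the initial one is the vector $f_0$. All the $f_i$ have the same Euclidean norm $\rho$. By Cauchy–Schwarz, the reward at distribution $\nu$ is at most $c\rho\|\nu\|_2$, where $c$ is the scaling constant. Since $f_iP_i=f_{i+1}$, the policy $0,1,\dots,q-1,0,1,\dots$ earns $c\rho^2$ at every step.

Any other policy has a first deviation, at which it applies an action $j\ne i$ to $f_i$. The vector $f_iP_j$ is a rearrangement of the orthogonal projection of $f_i$ onto the functions constant on the cells of $f_j$. The two partitions differ and have cells of equal size, so $f_i$ is not such a function. Hence $\|f_iP_j\|_2\le\rho'$ for a constant $\rho'<\rho$. The matrices are doubly stochastic, so the norm never recovers.

For $\gamma=1$, we conclude that $\bar J_L=c\rho^2$ if $q\mid L$, and $\bar J_L\le c\rho\rho'$ otherwise.

**Example 3.** By Theorem 4(i), there is a finite discounted POMDP in which every composite period is optimal and no prime period is. Given any $d$, let $L$ be the square of a prime that does not divide $d$. Then $\gcd(L,d)=1$, yet $\bar J_M<\bar J_L$ for every prime $M$. So no choice of $d$ removes the error term in (2), even for a single model and large $M$.

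## 4 Related work

**Periodic agent-state based policies.** The profile and the comparison (1) come from [SGM24]. The classes of stationary and non-stationary agent-state based policies are compared in [SM24]. Apart from truncation, we know of no earlier general comparison between periods that do not divide one another.

**Long-run values of blind MDPs.** Treating decision rules as actions turns our problem into a blind MDP, whose long-run value is uncomputable in general [MHC03]. Chatterjee, Saona and Ziliotto [CSZ22] show that eventually periodic strategies are $\varepsilon$-optimal for blind MDPs. There the period is produced by the proof, whereas here it is prescribed. Our proof of Theorem 3(i) uses their idea of following a family of disjoint supports through time.

**Long periods.** Superpolynomial periods built from many small primes appear in [CI12], and long optimal cycles for service scheduling are studied in [KKMŘ23]. Theorem 3(iii) gives the size of a single prime that arbitrarily long periods cannot do without.

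**Sets of periods.** Jeandel and Vanier [JV15] prove that the period sets of multidimensional shifts of finite type are the NE sets. Theorem 4 is an analogue for POMDPs. It uses the embedding of linear recursions in probabilistic automata, an idea due to Turakainen [Tur69].

**Techniques.** Perturbation bounds that are uniform in the discount factor are known when all transition probabilities change by factors close to one [Sol03]. Lemma 4 below allows large factors, applied sparsely at fixed times. It rests on a bounded-crossing phenomenon like the one in the decomposition–separation theorem [Son08]. Pumping by Dickson's lemma [Dic13] is a standard device, used for example in [KM69]. Lemma 3 is an elementary inequality of Turán type. The rare-event tests of App. B are in the spirit of Freivalds [Fre81].

## 5 Discussion

**Choice of the period.** Within the multiples of $d$, a much longer period is never much worse than a shorter one. The general constants come from Dickson's lemma and are far too large for numerical use. Some growth is unavoidable: by Theorem 3(iii), a modulus that works for all models with $n$ joint states must have a prime factor of size $n^{(1-o(1))n}$.

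**Optimal versus learned policies.** Our results concern the best policy of each period. The policy learned by PASQL also depends on its behavior policy, and we do not claim that its value satisfies (2).

**Remaining gaps.** For $n\ge n_0$ and $m\ge4$, the best exponent of the logarithm in (2) lies between $1/4$ and $n^2$. We also do not know whether the horizon-free bound $L^2/M$ can be improved to $L^{1+o(1)}/M$.

## A Theorem 1: The approximate divisibility law

By adding unreachable absorbing states and duplicate actions, we may assume $|\mathsf X|=n$ and $|\mathsf A|=m$. Inequalities between vectors or matrices are entrywise, and scalars are added to every entry. Assume $\gamma<1$ until the last step.

### A.1 Step 1: Changing the length of a word

**Lemma 1.** *There is an $N=N(n,m)$ such that, for every word $w$ with $|w|\ge N$, there is a word $w'$ with $1\le|w'|-|w|\le N$ and $P_{w'}\le n^NP_w$.*

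*Proof.* Dickson's lemma states that every infinite sequence $(c_t)$ in $\mathbb Z_{\ge0}^k$ has indices $s<t$ with $c_s\le c_t$. Take $k=n^4m$. The finite sequences that satisfy $\|c_t\|_1=n^2t$ and have no such pair form a finitely branching tree with no infinite branch. By König's lemma, they all have length less than some $N$.

Let $w=u_1\cdots u_L$ with $L\ge N$. For $1\le t\le N$ and $x,y\in\mathsf X$, choose a most probable path from $x$ to $y$ under $u_1\cdots u_t$. Its probability may be zero. Count how often it uses each triple (state, action, next state), and collect these counts over all $(x,y)$ in a vector $c_t$. Then $\|c_t\|_1=n^2t$, so $c_s\le c_t$ for some $s<t\le N$.

The probability of a path is a monomial in numbers from $[0,1]$, with these counts as exponents. Hence, for each $(x,y)$, the best path of length $t$ is at most as probable as the best path of length $s$. There are at most $n^N$ paths of length $t$ from $x$ to $y$, so

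$$P_{u_1\cdots u_t}\le n^NP_{u_1\cdots u_s}.$$

Multiply on the right by $P_{u_{s+1}\cdots u_L}$ and take $w'=u_1\cdots u_t\,u_{s+1}\cdots u_L$. ∎

With $K=2n^N$ and $d=\operatorname{lcm}(1,\dots,N)$, we have the following property.

> **(P)** Every positive integer below $N$ divides $d$. For every word $w$ with $|w|\ge N$, there is a word $w'$ such that $1\le|w'|\le2|w|$, $P_{w'}\le KP_w$, and $|w'|-|w|$ is a nonzero divisor of $d$.

The rest of the proof uses only (P) and $K\ge2$.

In case (a), take $N=2^{n^2}$. Two of the matrices $P_{u_1\cdots u_t}$, $0\le t\le N$, have the same support, and their nonzero entries lie in $[p_0^N,1]$. The same splice gives (P) with $K=2p_0^{-N}$.

In case (b), $I\le P_u/p_0$ for every $u$. Deleting one letter gives (P) with $N=2$, $d=1$ and $K=2/p_0$.

### A.2 Step 2: Reaching the right length with few changes

Fix a word $w=u_1\cdots u_L$ with $L\ge N$. Call $w'$ a *variant* of $w$ if

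$$1\le|w'|\le2L\qquad\text{and}\qquad P_{w'}\le KP_w+2n(1-\gamma).$$

**Lemma 2.** *If $\gcd(L,d)\mid M$, there are $j\le\min\{L,4\Lambda_\gamma\}$ variants whose lengths sum to $M$ modulo $L$.*

*Proof.* By (P), there is a variant of length $L+e$ with $e\mid d$. Since $\gcd(L,e)\mid M$, the residue $M$ is a multiple of $e$ in $\mathbb Z_L$. So fewer than $L$ copies of this variant suffice.

For the second bound, put $\theta=1-\gamma$ and $A_t=P_{u_1\cdots u_t}$. Color each $t\in\{0,\dots,L-1\}$ by the matrix with entries

$$\big\lfloor-\log_2\max\{A_t(x,y),\theta\}\big\rfloor.$$

There are at most $\Lambda_\gamma$ colors. If $s$ and $t$ have the same color, in either order, then $A_t\le2A_s+2\theta$. Hence $u_1\cdots u_t\,u_{s+1}\cdots u_L$ is a variant of length $L+t-s$.

Let $\mathsf E\subseteq\mathbb Z_L$ be the difference set of a largest color class. Then $0\in\mathsf E=-\mathsf E$ and $|\mathsf E|\ge L/\Lambda_\gamma$, and each element of $\mathsf E$ is the length of a variant modulo $L$. Let $\mathsf G$ be the subgroup generated by $\mathsf E$.

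Write an element of $\mathsf G$ as a shortest sum of elements of $\mathsf E$, with partial sums $g_0,\dots,g_k$. By minimality, the sets $g_0+\mathsf E,\ g_3+\mathsf E,\ g_6+\mathsf E,\dots$ are disjoint. Therefore $k\le3\Lambda_\gamma$.

Finally, $\mathsf G$ has index at most $\Lambda_\gamma$, so $M-ie\in\mathsf G$ for some $0\le i<\Lambda_\gamma$. In total, at most $4\Lambda_\gamma$ variants suffice. ∎

### A.3 Step 3: Sparse changes have a small effect

**Lemma 3.** *If $P$ is an $n\times n$ stochastic matrix and $k\ge n$, then*

$$P^k\le\frac{n2^{n+1}}k\sum_{i=0}^{k-1}P^i.$$

*Proof.* Let $1\le i\le\lfloor k/n\rfloor$. The eigenvalues of $P^i$ lie in the closed unit disc, so the coefficients of its characteristic polynomial are bounded in absolute value by $\binom nl$, $0\le l\le n$. The Cayley–Hamilton identity for $P^i$, multiplied by $P^{k-in}$, gives

$$P^k\le\sum_{l=1}^n\binom nlP^{k-il}.$$

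Sum over $i$. For fixed $l$, the exponents $k-il$ are distinct elements of $\{0,\dots,k-1\}$. The claim follows because $\lfloor k/n\rfloor\ge k/(2n)$. ∎

**Lemma 4.** *Let the policy $\pi$ be an infinite concatenation of blocks, each of which is either* regular *(equal to $w$) or a* defect *(a variant of $w$). Suppose every defect is immediately preceded by $k\ge1$ regular blocks. Then the normalized value $\bar J^\pi$ of $\pi$ satisfies*

$$|\bar J^\pi-\bar J(w)|\le C_0/k,\qquad C_0=24\,n^32^nK.$$

*Proof.* We may assume $k\ge C_0$. Then $k\ge n$ and $\eta:=n2^{n+1}/k\le1/(2nK)$. Put $P=P_w$ and $\delta=1-\gamma^L$.

*Occupation measures.* Let $b_0,b_1,\dots$ be the blocks. Define $\nu_0=\xi$ and $\nu_{i+1}=\gamma^{|b_i|}\nu_iP_{b_i}$. Let $\nu_{\rm reg}$ and $\nu_{\rm def}$ be the sums of $\nu_i$ over the regular blocks and over the defects.

A regular block reduces the mass of $\nu_i$ by the fraction $\delta$. If block $i$ is a defect, Lemma 3 gives $\nu_i\le\eta(\nu_{i-k}+\dots+\nu_{i-1})$, and these windows of regular blocks are disjoint for different defects. Hence

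$$\delta\,\nu_{\rm reg}\mathbf 1\le1,\qquad \nu_{\rm def}\le\eta\,\nu_{\rm reg}. \tag{3}$$

*The effect of one defect.* Let $V(x)\in[0,1]$ be the normalized value of $w^\infty$ from $x$. For a block $b$, let $g_b(x)\in[0,1-\gamma^{|b|}]$ be the normalized reward collected during $b$. From $V=g_w+(1-\delta)PV$ we get $|PV-V|\le\delta$. Define

$$D(x)=\sum_yP(x,y)\,|V(y)-V(x)|,\qquad H=KD+4n^2\delta .$$

For a defect $b$ we have $1-\gamma^{|b|}\le2\delta$. Since also $1-\gamma\le\delta$, the definition of a variant gives

$$\sum_yP_b(x,y)\,|V(y)-V(x)|+(1-\gamma^{|b|})\le H(x). \tag{4}$$

By telescoping,

$$\bar J^\pi-\bar J(w)=\sum_i\nu_i\big(g_{b_i}+\gamma^{|b_i|}P_{b_i}V-V\big).$$

The regular terms vanish. For a defect, the bracket is $(P_bV-V)+\big(g_b-(1-\gamma^{|b|})P_bV\big)$, whose absolute value is at most $H$ by (4). Therefore

$$|\bar J^\pi-\bar J(w)|\le\nu_{\rm def}H\le\eta\,\nu_{\rm reg}H. \tag{5}$$

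*Bounding $\nu_{\rm reg}H$.* Let

$$U(x)=\frac1n\sum_{x'\in\mathsf X}|V(x)-V(x')|\in[0,1].$$

In $PU(x)-U(x)$, the term $x'=x$ contributes $D(x)/n$. By Jensen's inequality and $|PV-V|\le\delta$, each other term contributes at least $-\delta/n$. Thus

$$\gamma^LPU-U\ge\frac Dn-2\delta\ge\frac H{nK}-6n\delta .$$

Since $|U(y)-U(x)|\le|V(y)-V(x)|$, inequality (4) gives $\gamma^{|b|}P_bU-U\ge-H$ for every defect $b$. Telescoping again and using (3),

$$0\ge-\xi U=\sum_i\nu_i\big(\gamma^{|b_i|}P_{b_i}U-U\big)\ge\Big(\frac1{nK}-\eta\Big)\nu_{\rm reg}H-6n .$$

So $\nu_{\rm reg}H\le12n^2K$, and (5) gives the bound $12n^2K\eta=C_0/k$. ∎

### A.4 Putting everything together

If $L<N$, then $L=\gcd(L,d)$ divides $M$, and (1) applies. Otherwise, let $w$ attain $\bar J_L$, and take variants $w_1,\dots,w_j$ from Lemma 2. If $j=0$, then again $L\mid M$. For $j\ge1$ we claim that

$$\bar J_L-\bar J_M\le2C_0\,jL/M .$$

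This is trivial if $M<6jL$. Otherwise, put $k=\lfloor M/(jL)\rfloor-2\ge M/(2jL)$. The word

$$w^kw_1\,w^kw_2\cdots w^kw_j$$

has length at most $j(k+2)L\le M$, and its length is congruent to $M$ modulo $L$. Append copies of $w$ to reach length exactly $M$. Lemma 4 applies to the resulting periodic policy and proves the claim.

This gives (2) with $C=8C_0=192\,n^32^nK$. The constants do not depend on $\gamma$, and each $\bar J_L$ is a maximum over finitely many words. Letting $\gamma\uparrow1$ gives the case $\gamma=1$. ∎

## B Theorem 2: The polylogarithmic factor is necessary

Let $k$ be large in terms of $\varepsilon$ and $d$, and put

$$B=k^{4k},\qquad T=B^{k-1},\qquad L=kT,\qquad \eta=\frac1{2k^2T},\qquad h=\Big\lfloor\frac{\varepsilon^2k}{72}\Big\rfloor-1 .$$

Choose a multiple $M$ of $d$ in $[(h+\frac13)L,(h+\frac23)L]$. Then $M\le k^2T$.

### B.1 Step 1: The model

The actions are $0,1,2,3$. Action $3$ starts a *round*, every action $\ge2$ starts a *segment*, and every action $\ge1$ starts a *run*. Thus rounds consist of segments, and segments consist of runs.

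For the $i$-th segment of a round, let $T_i$ be its length and $\rho_i$ its number of runs. Let $q_i$ be the number of pairs of times $s\le t$ that lie in a common run of that segment.

At the start of each round, the environment selects one of three tests. To *mark* an item, a test tosses a coin with success probability $\eta$ at each eligible item, until the first success.

1. The first test marks a segment, and then survives each step of that segment with probability $e^{-k^4/T}$. It fires if it survives the whole segment.
2. The second tries to mark one step in every segment. It fires if it always succeeds.
3. The third marks a run, then a step $s$ in the next segment, and then a step $t\ge s$ in the run containing $s$. It fires if all three attempts succeed.

Each test uses a number of states independent of $k$, and its state at the end of the round determines whether it has fired. Test $i$ is selected with probability $\lambda\omega_i$, where

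$$\omega_1=\frac{e^{k^4}}{k\eta},\qquad\omega_2=(\eta T)^{-k},\qquad\omega_3=\frac B{\eta^3kT^2},\qquad\lambda=\frac1{\omega_1+\omega_2+\omega_3}.$$

If the test has fired, the next action $3$ leads to an absorbing trap. A first action other than $3$ also leads to the trap. The reward is $0$ on entering or occupying the trap, and $1$ otherwise.

A test has at most one failed marking toss per step, and $(1-\eta)^{k^2T}\ge\frac12$. Summing over successful markings, a round of length at most $k^2T$ leads to the trap with probability between $\lambda f/2$ and $\lambda f$. Here $f=f_1+f_2+f_3$, with

$$f_1=\frac1k\sum_ie^{k^4(1-T_i/T)},\qquad f_2=(\eta T)^{-k}\prod_i(\eta T_i),\qquad f_3=\frac B{kT^2}\sum_i\rho_i\,q_{i+1}.$$

### B.2 Step 2: Period $L$ is good

Let $w$ be one round with $k$ segments of length $T$, where segment $i$ consists of $B^{i-1}$ equal runs. Then $f_1=f_2=1$ and $\rho_iq_{i+1}\le T^2/B$, so $f\le3$. Define $\gamma$ by $1-\gamma^L=3\lambda/\varepsilon$. Then

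$$\bar J(w)\ge\frac{1-\gamma^L}{1-\gamma^L(1-3\lambda)}\ge1-\varepsilon .$$

### B.3 Step 3: Period $M$ is bad

Let $|W|=M$. We may assume that $W$ begins with action $3$. We claim that the sum of $f$ over its rounds is at least $k/6$.

If some segment is shorter than $(1-k^{-3})T$, then its round has $f_1\ge e^k/k\ge k$. So assume that no segment is that short. Three cases remain.

- *Some round has fewer than $k$ segments.* For this round, $f_2\ge2k^2(1-k^{-3})^k\ge k$.

- *Some round has more than $k$ segments.* Since $\rho_1\ge1$ and $\rho_{k+1}\le k^2T$, some $i\le k$ satisfies
$$\rho_{i+1}/\rho_i\le(k^2T)^{1/k}\le B/k^3.$$
By Cauchy–Schwarz, $q_{i+1}\ge T_{i+1}^2/(2\rho_{i+1})\ge T^2/(4\rho_{i+1})$. Hence $f_3\ge k^2/4$.

- *Every round has exactly $k$ segments.* Each round has length at least $(1-k^{-3})L$, so there are at most $h$ rounds. The sum of $T_i/T-1$ over all segments of $W$ is therefore at least $(M-hL)/T\ge k/3$. In each round,
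$$f_2=\prod_i\frac{T_i}T\ge(1-k^{-3})^k\Big(1+\sum_i\big(\tfrac{T_i}T-1\big)^+\Big)\ge\frac12\sum_i\Big(\frac{T_i}T-1\Big).$$
Summing over the rounds gives at least $k/6$.

This proves the claim. Each copy of $W$ therefore leads to the trap with probability at least $1-e^{-\lambda k/12}\ge\lambda k/24$. It follows that

$$\bar J(W)\le\frac{1-\gamma^M}{\lambda k/24}\le\frac{72(h+1)}{\varepsilon k}\le\varepsilon .$$

Finally, $\ln\frac1{1-\gamma}=k^4+O(k^2\ln k)$ and $M/L\sim\varepsilon^2k/72$ as $k\to\infty$. This gives the stated bound on $M/L$. ∎

## C Theorem 3: Average-reward profiles

### C.1 The limiting sequence

Define $F_M=\sup\{\bar J_L:\gcd(L,d_n)\mid M\}$. This depends only on $\gcd(M,d_n)$, satisfies (1), and is at least $\bar J_M$. Since $d_n$ has finitely many divisors, it suffices to prove the following: for each word $w$ of length $L$, we have $\bar J_M\ge\bar J(w)-o(1)$ as $M\to\infty$ through multiples of $\gcd(L,d_n)$.

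Let $\mathsf C_1,\dots,\mathsf C_k$ be the recurrent classes of $P_w$. Let $\alpha_i$ be the probability of absorption in $\mathsf C_i$, and let $G_i$ be the average reward of $w^\infty$ from $\mathsf C_i$. Then $\bar J(w)=\sum_i\alpha_iG_i$.

Write $w^\infty=u_1u_2\cdots$, and let $\mathsf C_i(t)$ be the set of states in which the chain can be after $u_1\cdots u_t$ when started in $\mathsf C_i$. We have $\mathsf C_i(t)=\mathsf C_i$ when $L\mid t$. Consequently, the sets $\mathsf C_i(t)$ are nonempty and pairwise disjoint for every $t$.

An $n$-element set has $\operatorname{Bell}(n+1)$ unordered families of disjoint nonempty subsets. So the same family occurs at two times $0\le s<t\le\operatorname{Bell}(n+1)$, and the word $y=u_{s+1}\cdots u_t$ permutes the sets $\mathsf C_i(s)$. With $c=\operatorname{lcm}(1,\dots,n)$, the word $y^c$ maps each of them to itself.

Insert $y^c$ after position $s$ in a sufficiently long power of $w$, and call the result $w'$. Every $\mathsf C_i$ is closed under $P_{w'}$. Moreover, $|w'|\equiv c(t-s)\pmod L$, and $c(t-s)$ divides $d_n$. Hence every large multiple $M$ of $\gcd(L,d_n)$ is the length of a word $W=w^a(w')^j$ with $0\le j<L$.

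As $M\to\infty$, the first copy of $W$ ends in $\mathsf C_i$ with probability at least $\alpha_i-o(1)$. A copy started in $\mathsf C_i$ ends in $\mathsf C_i$ and earns at least $MG_i-o(M)$ in expectation. Thus $\bar J(W)\ge\bar J(w)-o(1)$, which proves (i).

### C.2 Realizing admissible sequences

Replacing $\bar J_L$ by $F_L$ for $L\ge N$ produces an admissible sequence. These sequences converge uniformly to the profile as $N\to\infty$.

Conversely, let $(c_L)$ be admissible, with period $d$ on $L\ge N$. We may assume $d\mid N$. If $\gcd(L,d)\mid M$, then arbitrarily large multiples of $L$ are congruent to $M$ modulo $d$. Hence

$$M\ge N\ \text{ and }\ \gcd(L,d)\mid M\ \Longrightarrow\ c_L\le c_M. \tag{6}$$

Take the following disjoint directed graphs, each with one marked edge and a constant reward:

- for each $\ell\le N$, a cycle of length $\ell$, with reward $c_\ell$;
- for each $g\mid d$, cycles of lengths $N$ and $g$ sharing one vertex, with the marked edge on the first cycle, and reward $c_{N+g}$.

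The states are the vertices, an initial state, and a trap with zero reward. The actions are the edges. An edge can be traversed from its tail, and a marked edge can also be traversed from the initial state. Every other move leads to the trap.

A periodic word avoids the trap exactly when it is a closed walk that begins with a marked edge. In a graph of the first kind, the possible lengths are the multiples of $\ell$. In one of the second kind, they are the multiples of $g$ that are at least $N$.

By (1) and (6), every such walk of length $M$ earns at most $c_M$. Equality is attained with $\ell=M$ if $M\le N$. Otherwise it is attained with $g=\gcd(M,d)$, again by (6). This proves (ii).

### C.3 The largest prime

By (i), the modulus divides $d_n$, so its prime factors are at most $\operatorname{Bell}(n+1)$. We use the classical estimate [dB58]

$$\ln\operatorname{Bell}(n)=n\big(\ln n-\ln\ln n-1+o(1)\big).$$

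For the lower bound, consider Example 2. Since $F$ is periodic and $F_L-\bar J_L\to0$, we have $F_L=c\rho^2$ exactly when $q\mid L$. So $q$ divides the modulus. By Bertrand's postulate, we may take $q$ to be a prime in $[E/2,E]$.

Choose $b=\lfloor\ln n\rfloor$ and $k=\lfloor n/b\rfloor$. By Stirling's formula,

$$\ln(kb)!=n\ln n-n+o(n),\qquad \ln k!=n+o(n),\qquad k\ln b!=n\ln\ln n-n+o(n).$$

Therefore $\ln E=n(\ln n-\ln\ln n-1+o(1))$. This matches the upper bound and proves (iii). ∎

## D Theorem 4: Exactly optimal periods

### D.1 Step 1: Blind models that enforce polynomial constraints

A *program* has a finite action set and a vector of integer registers, initially $x_1=0$. Each action $a$ has an integer affine update $T_a$ and a penalty $G_a$, which is a sum of squares of integer polynomials. Put $x_{t+1}=T_{a_t}x_t$. An action sequence is *legal* if $G_{a_t}(x_t)=0$ for all $t$.

Let $\psi(x)$ be the row vector of monomials of degree at most $\max_a\deg G_a$. Then $\psi(T_ax)=\psi(x)A_a$ and $G_a(x)=\psi(x)g_a$ for some integer matrices $A_a$ and vectors $g_a$.

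Build a blind model with an absorbing sink and states $(\sigma,i)$, where $\sigma=\pm1$ and $i$ is a monomial. It starts with sign $+1$ at the constant monomial. Under action $a$, it moves from $(\sigma,i)$ to $(\sigma\operatorname{sgn}A_a(i,j),j)$ with probability $c|A_a(i,j)|$, and to the sink with the remaining probability. The reward is $\frac12-c\sigma g_a(i)$ in state $(\sigma,i)$ and $\frac12$ in the sink. This is a valid model for small rational $c>0$.

By induction, the probabilities of $(+1,i)$ and $(-1,i)$ at time $t$ differ by $c^{t-1}\psi_i(x_t)$. The expected reward at time $t$ is therefore

$$\tfrac12-c^tG_{a_t}(x_t).$$

So if a legal periodic sequence exists, $\mathsf O$ is exactly the set of periods of legal sequences.

### D.2 Step 2: A program that checks its own period

Suppose a one-tape nondeterministic Turing machine accepts a nonempty set $\mathsf B'$, and that each $\ell\in\mathsf B'$ has an accepting computation table with $o(\ell)$ cells. We construct a program whose legal periods are the multiples of elements of $\mathsf B'$.

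A *block* consists of an action $\#$, a list of rows each followed by a separator, and any number of padding actions. A row is a word on two tracks. Its upper track is a configuration, and its lower track is a successor of that configuration. The first upper track is an initial configuration, with its input bits tagged. The last lower track is accepting. For the finitely many $\ell\in\mathsf B'$ whose table does not fit in a block of length $\ell$, we also allow the block $\#\star^{\ell-1}$.

These conditions are regular. A finite automaton, stored in $0$–$1$ registers, checks that the sequence starts with $\#$ and that every completed block has this form. The remaining checks use affine updates.

- *Consecutive rows agree.* Read each track as an integer in a fixed base, using only nonzero digits. Let $x$ encode the current upper track and $x'$ the previous lower track, with $x'=0$ in the first row of a block. At each separator, require $x'(x-x')=0$.
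- *The input equals the block length.* The action $\#$ sets two registers $\ell$ and $b$ to $1$, and every other action increments $\ell$. Each input bit after the leading one sends $b$ to $2b+\text{bit}$, and $\star$ increments $b$. At each $\#$, before the reset, require $b=\ell$.
- *Consecutive blocks have equal length.* Let $\ell'$ store the length of the preceding block, or $0$ if there is none. At each $\#$, before the reset, require $\ell'(\ell-\ell')=0$.

The equations hold at the first $\#$, when all registers are zero. A legal sequence of period $L$ has $\#$ at times $1,L+1,2L+1,\dots$. It therefore consists of completed blocks with a common length $\ell$ dividing $L$, and each block certifies that $\ell\in\mathsf B'$. Conversely, repeating a valid block of length $\ell\in\mathsf B'$ gives a legal sequence.

### D.3 Putting everything together

For (i), take $\mathsf B'=\mathsf B$. Its computation tables have size polylogarithmic in $\ell$.

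For (ii), first let $\mathsf B\in\mathrm{NE}$ be closed under multiples, and take $\mathsf B'=\{a^k:a\in\mathsf B\}$. A machine can extract the $k$-th root in polylogarithmic time and then run the algorithm for $\mathsf B$. Its table has size $O(a^\kappa)$, with $\kappa$ independent of $k$. Step 2 applies once $k>\kappa$. Then $L^k\in\mathsf O$ exactly when $a^k\mid L^k$ for some $a\in\mathsf B$, which holds exactly when $L\in\mathsf B$.

Conversely, suppose $\mathsf B=\{L:L^k\in\mathsf O\}$ for a model with rational data. By (1), $\mathsf B$ is closed under multiples. Since $\mathsf B$ is nonempty, $\sup_M\bar J_M$ is attained and is a fixed rational number. To accept $L$, guess a word of length $L^k$, compute its value exactly by solving a rational linear system, and compare it with that number. This takes time polynomial in $L$, so $\mathsf B\in\mathrm{NE}$. ∎
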